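# Local and global observation of networks with directed higher-order interactions: one sensor against all but four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the local observers of Rizzello, Salzano, Boccaletti and De Lellis for directed hypergraphs can be made global. We consider strongly coupled identical systems with one root and a componentwise coupling protocol that is odd, analytic and nonlinear, with slope between two positive constants. For every such protocol, and all smooth node dynamics with an equilibrium, we construct an $N$-node network, with parallel hyperedges, on which the state of the root suffices for local observation. Yet every observer that converges from all initial states in the same invariant set must measure at least $N-4$ nodes. For globally Lipschitz dynamics and full-state sensors, $N-1$ nodes always suffice. With uniform weights and at most $q$ heads per hyperedge, a fraction $\Omega(1/q)$ of the nodes can then be left unmeasured. This is optimal up to logarithmic factors, even among networks that one sensor observes locally at an arbitrarily fast rate.

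## I. Introduction

Feedback control of a network requires knowledge of its state, and usually only some of its nodes can be measured. The number of sensors needed to reconstruct the others is therefore a basic design parameter [5]. On a digraph, strong diffusive coupling keeps this number small. If one node reaches all the others, measuring it is enough, by the mechanism behind pinning control with a single controller [6].

Directed hypergraphs describe interactions among more than two nodes. Near synchrony, their hyperdiffusive coupling reduces to pairwise coupling on a signed graph [2], [3]. Global synchronization conditions have also been obtained for the class of circulating hypergraphs [4]. Rizzello *et al.* [1] used the signed graph to select sensors and design an observer. Their guarantees are local, while their simulations converge from initial errors as large as 300%. They name global convergence as the first question left open.

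Existing results do not say how many sensors such a guarantee would cost. Rank and algebraic observability tests are available for polynomial systems on a given hypergraph [7], [8]. Symmetries are known to obstruct observability [9], [10]. Worst-case sensor counts have recently been derived for threshold and ReLU networks [11]. These works concern recovery of the initial state, whose failure does not in itself exclude an asymptotic observer. To our knowledge, no earlier work compares the numbers of sensors needed for local and global observation under strong hyperdiffusive coupling.

Our main contribution is to show that these two numbers can be as far apart as possible, up to an additive constant. Under the assumptions of Sections II and III, and for all sufficiently strong coupling, we prove the following.

1. For globally Lipschitz dynamics, a global observer can always leave unmeasured a fraction of the nodes proportional to the smallest head weight (Theorem 1).
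2. If the node dynamics have an equilibrium, there are networks with parallel hyperedges that need one sensor locally and at least $N-4$ globally (Theorem 2).
3. Without parallel hyperedges, the global requirement can still be $N-O(\log N\log\log N)$ with hyperedges of at most four nodes. Three nodes suffice for the protocols used in [1]. With uniform weights, the bound in item 1 is attained up to logarithmic factors (Theorem 3).

The lower bounds apply to estimators of any form. In each construction the signed graph satisfies the linear condition for synchronization to the root, so it gives no warning of the obstruction.

Several tools are borrowed. Storing patterns in an eigenspace is the idea of projection-rule associative memories [12]. The independence of dilates of a nonpolynomial function is familiar from approximation theory [13]. Invariant cluster subspaces come from balanced colorings [14]. Lemma 3 concerns what are called testing sets for such colorings [15], and uses the counting argument of the coin-weighing problem [16].

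Sections II and III give the notation and formulate the problem. Section IV contains the convergence results, and Sections V and VI the two constructions. Section VII treats uncertainties, Section VIII checks the assumptions for the models of [1], and Section IX concludes.

## II. Mathematical Preliminaries

### A. Notation

The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator vector of a set $A$. We write $M^{\rm sym}=(M+M^{\rm T})/2$ and, for $P>0$, $\|v\|_P=(v^{\rm T}Pv)^{1/2}$.

### B. Directed Hypergraphs

The nodes are $\mathcal V=\{0,\dots,N-1\}$, with $N\ge2$. A hyperedge $\epsilon\in\mathcal E$ has disjoint nonempty sets of tails and heads. The tails carry positive weights $\alpha_{\epsilon j}$ summing to one, and the heads carry positive weights $\beta_{\epsilon j}$ summing to one. Both are extended by zero to $\mathcal V$.

The weights are *uniform* if they are constant on each tail set and each head set. The smallest head weight is $\underline\beta$. The set of hyperedges having $i$ as a head is $\mathcal E^{\star,i}$. Hyperedges with the same tails and heads are *parallel*. Only Theorem 2 uses parallel hyperedges (see Remark 4).

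A hypergraph is *rooted* if node $0$ is never a head and every node can be reached from $0$ by steps from a tail to a head.

### C. Hyperdiffusive Coupling Protocol

We assume the following throughout.

**A1)** The protocol $g:\mathbb R^n\to\mathbb R^n$ applies a function $\gamma$ to each component. This function is odd, real analytic and not linear, and $0<a\le\gamma'\le b$. We set $\kappa=b/a$.

For $w\in\mathbb R^{\mathcal E}$, define $\varphi_w:\mathbb R^{N-1}\to\mathbb R^{N-1}$ by

$$
(\varphi_w(z))_i=\sum_{\epsilon\in\mathcal E^{\star,i}}w_\epsilon\,\gamma\Big(\sum_j(\alpha_{\epsilon j}-\beta_{\epsilon j})z_j\Big),\qquad z_0=0 .
$$

A *stable pattern* is a zero of $\varphi_w$ at which $D\varphi_w$ is Hurwitz. The map $\Phi_w$ on $(\mathbb R^n)^{N-1}$ applies $\varphi_w$ to each of the $n$ components.

A rooted hypergraph with strengths $w$ is *pinned* if $0$ is a stable pattern. This is a property of the signed graph alone, since $-D\varphi_w(0)/\gamma'(0)$ is its Laplacian with the row and column of the root deleted.

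## III. Network Model and Problem Formulation

As in [1], the network and the observer are

$$
\dot x_i=f(x_i)+\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon\, g\Big(\sum_j(\alpha_{\epsilon j}-\beta_{\epsilon j})x_j\Big), \tag{1}
$$

$$
\dot{\hat x}_i=f(\hat x_i)+\sum_{j\in\mathcal O}L_{ij}\big(y_j-h(\hat x_j)\big)+\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon\, g\Big(\sum_j(\alpha_{\epsilon j}-\beta_{\epsilon j})\hat x_j\Big). \tag{2}
$$

Here $\mathcal O$ is the set of measured nodes, $y_j=h(x_j)$, and $e=x-\hat x$ is the error.

We take $\sigma_\epsilon=\sigma w_\epsilon+d_\epsilon$, with $w_\epsilon>0$ and $d_\epsilon$ fixed and $\sigma$ large. How large may depend on the hypergraph and on $f$. For the lower bounds we also assume:

**A2)** The field $f$ is $C^2$, and $\mathcal K\ne\emptyset$ is a compact forward invariant set of $\dot\xi=f(\xi)$.

In a rooted network, the differences $z_i=x_i-x_0$ obey

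$$
\dot z=\sigma\Phi_w(z)+\Psi(x_0,z),\qquad \Psi_i=(\Phi_d(z))_i+f(x_0+z_i)-f(x_0). \tag{3}
$$

**Definition 1.** The network has a *gap of size $k$* if it is pinned and there are a compact set $\mathcal X$ and constants $\delta,c,C,\Delta>0$ such that the following hold for all sufficiently large $\sigma$.

- **(I)** The set $\mathcal X$ is forward invariant and contains every state with $x_0\in\mathcal K$ and $\|z\|\le\delta$.
- **(L)** Let $h$ be the identity, $\mathcal O=\{0\}$, $L_{00}=\sigma I_n$, and let the other gains vanish. If $x(0)\in\mathcal X$ and $\|e(0)\|\le\delta$, then $\|e(t)\|\le C\exp(-c\sigma t)\|e(0)\|$.
- **(G)** For every $\mathcal O$ with $|\mathcal O|<k$, two trajectories in $\mathcal X$ coincide on $\mathcal O$ and are at distance at least $\Delta$, for all $t\ge0$.

The trajectories in (G) produce the same outputs for every $h$. Any estimator therefore has $\limsup_{t\to\infty}\|e(t)\|\ge\Delta/2$ on one of them. Note that (L) and (G) refer to the same set of true trajectories.

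*Problem.* Determine how large the gap can be.

## IV. Convergence Analysis

We first establish what observer (2) can always achieve globally. Part (i) below adapts the standard pinning argument and is included for comparison.

**Theorem 1.** *Consider a rooted hypergraph. Suppose that*

- *H1) $f$ is globally Lipschitz;*
- *H2) $h$ is the identity.*

*Then there is a set $\mathcal O$ such that, for every sufficiently large $\sigma$, observer (2) with suitable constant gains converges exponentially for all $x(0),\hat x(0)$. We can take*

*(i) $\mathcal O=\{0\}$, if every hyperedge has one head;*

*(ii) $N-|\mathcal O|\ge\underline\beta\,(N-1)/(16\kappa)$, in general. In particular, $N-1$ sensors always suffice.*

*Proof.* We claim that it is enough to find $\rho_0,\dots,\rho_{N-1}>0$ such that

$$
\sum_{\epsilon\in\mathcal E^{\star,i}}w_\epsilon s_\epsilon\Big(\beta_{\epsilon i}\rho_i-\sum_{j\ne i}(\alpha_{\epsilon j}+\beta_{\epsilon j})\rho_j\Big)>0 \tag{4}
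$$

for all $i\notin\mathcal O$ and all $s_\epsilon\in[a,b]$.

Set $L_{jj}=\ell I_n$ for $j\in\mathcal O$, with all other gains zero, and let $V=\max_i\|e_i\|_\infty/\rho_i$. By the mean value theorem, each coupling term contributes $\sigma_\epsilon s_\epsilon\sum_j(\alpha_{\epsilon j}-\beta_{\epsilon j})e_j$ to the error dynamics, with a slope $s_\epsilon(t)\in[a,b]$ for each component.

Consider a component at which the maximum in $V$ is attained. At an unmeasured node, (4) and compactness bound its scaled growth rate by $(C_1-c_1\sigma)V$, with $c_1>0$ and $C_1$ independent of $\sigma$. At a measured node, the bound is $(C_2(1+\sigma)-\ell)V$. Taking $\sigma$ and then $\ell$ large gives $D^+V\le-V$ for the upper Dini derivative. This proves the claim.

(i) Let $r(i)$ be the distance of $i$ from the root, and let $\rho_i=2-\lambda^{r(i)}$ with $0<\lambda<1$. The bracket in (4) equals $\sum_j\alpha_{\epsilon j}(\rho_i-\rho_j)$. Every difference is at least $-\lambda^{r(i)}$. For some tail of some hyperedge in $\mathcal E^{\star,i}$, it equals $\lambda^{r(i)-1}(1-\lambda)$. Hence (4) holds for small $\lambda$.

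(ii) For $i\neq0$ and $j\ne i$, set

$$
D_i=\sum_{\epsilon\in\mathcal E^{\star,i}}w_\epsilon,\qquad \pi_{ij}=\frac1{D_i}\sum_{\epsilon\in\mathcal E^{\star,i}}w_\epsilon(\alpha_{\epsilon j}+\beta_{\epsilon j}),
$$

so that $\sum_{j\ne i}\pi_{ij}\le2$. Select each non-root node independently with probability $\eta=\underline\beta/(8\kappa)$. Let $\mathcal U$ consist of the selected nodes $i$ for which the sum of $\pi_{ij}$ over selected $j\neq i$ is at most $4\eta$.

By Markov's inequality, a selected node belongs to $\mathcal U$ with probability at least $1/2$. Thus some outcome has $|\mathcal U|\ge\eta(N-1)/2$. Take $\mathcal O=\mathcal V\setminus\mathcal U$, with $\rho=1$ on $\mathcal U$ and $\rho=\eta$ on $\mathcal O$. The left side of (4) is then at least
$$D_i(a\underline\beta-4b\eta-2b\eta)=D_ia\underline\beta/4>0.\qquad\blacksquare$$

**Remark 1.** If the hypergraph is pinned and $\gamma(s)$ is replaced by $\gamma'(0)s$, then under H1 and H2 the root alone suffices globally. Indeed, for large $\sigma$, a quadratic Lyapunov function for $D\varphi_w(0)$ dominates the Lipschitz terms. Under H1, a gap larger than one therefore requires both several heads and a nonlinear protocol.

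**Remark 2.** Without pinning, lower bounds are easy for suitable $f$. Let $n=1$ and let $f$ vanish at $0$ and $\pm\xi$. Give the root one uniform hyperedge with an even number $q$ of heads. With the root at $0$, every balanced assignment of $\pm\xi$ to the heads is an equilibrium, so at most one head can be unmeasured. Copies sharing the root show that the order $1/q$ in Theorem 1(ii) is attained. This example relies on multistable nodes and on a singular Laplacian. The constructions below need neither.

The next lemma supplies the local half of Definition 1.

**Lemma 1.** *Consider a rooted network satisfying A2. Let $\mathcal Z\subset(\mathbb R^n)^{N-1}$ be a finite set containing $0$, such that each component of each $\zeta\in\mathcal Z$ is a stable pattern. Then there are closed ellipsoids $\mathcal B_\zeta$, centered at $\zeta$, for which (I) and (L) hold on*
$$\mathcal X=\bigcup_{\zeta\in\mathcal Z}\{x:\ x_0\in\mathcal K,\ z\in\mathcal B_\zeta\}.$$
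*Moreover, if $x_0(0)\in\mathcal K$ and $z(0)=\zeta$, then $\sup_t\|z(t)-\zeta\|=O(1/\sigma)$.*

*Proof.* Fix $\zeta$. There are $P>0$ and $c,r>0$ such that $(PD\Phi_w)^{\rm sym}\le-2cP$ on $\mathcal B_\zeta=\{\|z-\zeta\|_P\le r\}$. Both $\Psi$ and $D_z\Psi$ are bounded on $\mathcal K\times\mathcal B_\zeta$. From (3),
$$D^+\|z-\zeta\|_P\le-2c\sigma\|z-\zeta\|_P+O(1).$$
This gives invariance for large $\sigma$, as well as the last assertion. For large $\sigma$ we also have

$$
(PA)^{\rm sym}\le-c\sigma P\quad\text{on }\mathcal K\times\mathcal B_\zeta,\qquad A=\sigma D\Phi_w+D_z\Psi. \tag{5}
$$

Write $e=(e_0,e')$. Along the true trajectory, the linearized error equations are
$$\dot e_0=(Df(x_0)-\sigma I)e_0,\qquad \dot e'=Ae'+O(\sigma)e_0.$$
For a large constant $R$ independent of $\sigma$, the function $V=\|e'\|_P^2+R\|e_0\|^2$ thus satisfies $\dot V\le-c'\sigma V$ with $c'>0$. By compactness, the nonlinear remainder adds $O(\sigma\|e\|^3)$ uniformly. Hence (L) holds. $\blacksquare$

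## V. Design of a Network that Needs $N-4$ Sensors

We build a hypergraph in which any three of $N-2$ nodes can leave synchrony without affecting any other node. Changing the weights of a hyperedge rescales the argument of $\gamma$, so we begin with the dilates $\gamma_\theta(s)=\gamma(\theta s)$.

Let $p_0=\int_{1/3}^{2/3}\gamma_\theta\,d\theta$, an odd increasing bijection of $\mathbb R$. For a finite set $S\subset(0,\infty)$, define
$$J\chi=\big(\chi'(0),(\chi(s),\chi'(s))_{s\in S}\big)\in\mathbb R^{2|S|+1}.$$

**Lemma 2.** *There are $O(|S|^2)$ numbers $\theta_l\in[1/3,2/3]$ and $c_l>0$ such that the vectors $J\gamma_{\theta_l}$ span $\mathbb R^{2|S|+1}$ and $p=\sum_lc_l\gamma_{\theta_l}$ satisfies $Jp=Jp_0$.*

*Proof.* Suppose a linear functional annihilates $J\gamma_\theta$ for all $\theta\in[1/3,2/3]$, that is,
$$u_0\theta\gamma'(0)+\sum_{s\in S}\big(u_s\gamma(\theta s)+v_s\theta\gamma'(\theta s)\big)=0 .$$
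By analyticity, this holds for all real $\theta$. By A1, $\gamma$ is not a polynomial, so infinitely many of its Taylor coefficients at $0$ are nonzero. Therefore
$$\sum_{s\in S}(u_s+jv_s/s)s^j=0$$
for infinitely many $j$. If $s$ were the largest point with $(u_s,v_s)\ne0$, its term would dominate as $j\to\infty$. Thus all $u_s,v_s$ vanish, and so does $u_0$.

It follows that the convex cone generated by the $J\gamma_\theta$ has nonempty interior. If $Jp_0$ were not interior, some nonzero functional would be nonnegative on the cone and nonpositive at $Jp_0=\int J\gamma_\theta\,d\theta$. It would then annihilate every $J\gamma_\theta$, which we have excluded.

Hence $Jp_0$ is the barycenter of a full-dimensional simplex in the cone. By Carathéodory's theorem, each vertex is a positive combination of at most $2|S|+1$ generators. Together these generators have the required properties. $\blacksquare$

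**Theorem 2.** *Let $N\ge5$. Suppose that*

- *H1) A2 holds;*
- *H2) $f(\bar x)=0$ for some $\bar x\in\mathcal K$.*

*Then there is an $N$-node network, with parallel hyperedges, that has a gap of size $N-4$ and satisfies $D\varphi_w(0)^{\rm sym}<0$. For every triple $U\subseteq\{1,\dots,N-2\}$, it has an equilibrium $x^U\in\mathcal X$, independent of $\sigma$, such that $x_i^U\ne\bar x$ exactly when $i\in U$. The hypergraph and $w$ depend only on $\gamma$, $n$ and $N$. The offsets $d$ also depend on $f$ and $\bar x$.*

*Proof.* Put $m=N-2$. We call nodes $1,\dots,m$ *agents* and node $m+1$ the *hub*.

*Step 1: the patterns.* Let $G$ be the Gram matrix of the vectors $(\cos2^{-k},\sin2^{-k})$, $1\le k\le m$. Then $G\ge0$ and $G_{ik}=\cos(2^{-i}-2^{-k})$.

No three of the numbers $2^{-k}$ form an arithmetic progression. The entries of column $k$ are therefore distinct and positive, and the largest is $G_{kk}=1$. Let $A_{kj}$ index the $j$ largest entries of that column. Then

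$$
G_{\cdot k}=\sum_{j=1}^m\lambda_{kj}\mathbf 1_{A_{kj}},\qquad\lambda_{kj}>0,\qquad\sum_j\lambda_{kj}=1,\qquad A_{k1}=\{k\}. \tag{6}
$$

Any two of the vectors are independent and any three are dependent. So, for each triple $U$ of agents, $\ker G$ contains a vector with support exactly $U$. Choose nonzero multiples $r^{U,1},\dots,r^{U,n}$ of it, in such a way that vectors with different labels $(U,\nu)$ share no nonzero absolute value of an entry. Define
$$z^{U,\nu}_k=p_0^{-1}(r^{U,\nu}_k)\quad(k\le m),\qquad z^{U,\nu}_{m+1}=0.$$

Let $S$ be the set of nonzero absolute values of these coordinates, and apply Lemma 2. By the spanning property, some $\psi=\sum_lc_l'\gamma_{\theta_l}$ has $\psi=0$ on $S$ and $\psi'=p'$ on $S\cup\{0\}$. Fix $\eta>0$ so small that $\lambda_{k1}c_l+\eta c'_l>0$ for all $k,l$.

*Step 2: the hyperedges.* We temporarily allow zero head weights. The hyperedges are as follows.

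- For each $k,j,l$, take tail $0$ and heads $A_{kj}\cup\{m+1\}$. The head weights are $\theta_l$ on $k$, $1-\theta_l$ on the hub, and zero elsewhere. The strength is $\lambda_{kj}c_l$, plus $\eta c_l'$ if $j=1$.
- For each $k,l$, take tails $k$ and $0$, with weights $\theta_l$ and $1-\theta_l$, and the hub as the only head. The strength is $c_l+\eta c'_l$.
- Take an edge from $0$ to the hub, of strength $R>0$.

All strengths are positive. On the hyperplane $z_{m+1}=0$, the first family contributes $-\sum_k(p+\eta\psi)(z_k)$ to the hub, and the second family cancels this. By (6), on this hyperplane,

$$
(\varphi_w(z))_i=-\sum_kG_{ik}\,p(z_k)-\eta\psi(z_i)\quad(i\le m),\qquad(\varphi_w(z))_{m+1}=0. \tag{7}
$$

Since $p(z_k^{U,\nu})=r_k^{U,\nu}$ and $\psi(z_k^{U,\nu})=0$, every $z^{U,\nu}$ is a zero of $\varphi_w$.

At these zeros and at $0$, (7) shows that the Jacobian is block triangular. Its agent block is
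$$-(G+\eta I)\operatorname{diag}\big(p'(z_k)\big),$$
which is similar to a negative definite matrix because $p'>0$. Its hub entry is at most $-R\gamma'(0)$. All these zeros are therefore stable patterns.

At $0$ the agent block is itself negative definite, and $R$ affects only the hub entry. By a Schur complement, $D\varphi_w(0)^{\rm sym}<0$ for large $R$.

*Step 3: positive head weights.* We claim that the linear map
$$T:\ \mathbb R^{\mathcal E}\ni v\longmapsto\big(\varphi_v(z^{U,\nu})\big)_{U,\nu}$$
is onto. For fixed $k$, the indicators of $\{m+1\}$ and of the sets $A_{kj}\cup\{m+1\}$ form a basis of $\mathbb R^{m+1}$. Hence, on the hyperplane, $\varphi_v$ can be made equal to $\chi(z_k)\,\xi$, for any $\xi\in\mathbb R^{m+1}$ and any $\chi\in\operatorname{span}\{\gamma_{\theta_l}\}$.

Given $(U,\nu)$, choose $k\in U$, and let $\chi$ equal $1$ at $|z_k^{U,\nu}|$ and $0$ on the rest of $S$. The resulting field equals $\pm\xi$ at $z^{U,\nu}$ and vanishes at all other patterns. This proves the claim.

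Now move each vector of head weights slightly towards the uniform one. The map $T$ varies continuously and remains onto, so its kernel contains a vector close to $w$. Rename this vector $w$. For a small enough move, positivity of $w$, stability of the patterns and $D\varphi_w(0)^{\rm sym}<0$ all persist.

*Step 4: the node dynamics.* Let $\zeta^U$ have components $z^{U,1},\dots,z^{U,n}$. Since $T$ is onto, there is $d$ such that
$$(\Phi_d(\zeta^U))_i=-f(\bar x+\zeta^U_i)\qquad\text{for all }U\text{ and all }i\neq0.$$
By (3), the state $x_0^U=\bar x$, $x^U_i=\bar x+\zeta_i^U$ is an equilibrium for every $\sigma$. So is the synchronous state at $\bar x$.

Lemma 1, applied to $0$ and the $\zeta^U$, gives (I) and (L). If $|\mathcal O|\le N-5$, some triple $U$ of agents is unmeasured. Then $x^U$ and the synchronous equilibrium coincide on $\mathcal O$, which gives (G). $\blacksquare$

**Remark 3.** Near synchrony we can take $P=I$ in (5). This is the matrix condition of [1, Theorem 2] for the set of non-root nodes, and it holds with a margin proportional to $\sigma$. Nevertheless, let the network rest in synchrony at $\bar x$, and let $U$ be unmeasured. Observer (2), started at $x^U$, sees no output error and stays there, whatever its gains.

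**Remark 4.** In [1], tails and heads are ordered sets, so parallel hyperedges can be made formally distinct. In Step 3, add every node outside a hyperedge as a tail of small weight. Each hyperedge then has at least $\lfloor N/2\rfloor!$ orderings, while the number of hyperedges is polynomial in $N$ for fixed $n$. For large $N$ there are enough orderings.

## VI. Uniform Weights and Small Hyperedges

Theorem 2 uses large hyperedges, tuned weights, and offsets that depend on $f$. We now give two networks that are independent of $f$, one with uniform weights and one with small hyperedges. Both have many partitions into two clusters that share the same cluster dynamics.

**Lemma 3.** *For every multiple $m\ge16$ of $4$, there are a symmetric $m\times m$ matrix $W$ with nonnegative entries and zero diagonal, a nonempty set $\Sigma\subset\{\pm1\}^m$, and an integer $u=O(\log m\log\log m)$ such that:*

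*(i) $W\mathbf 1=(m+1)\mathbf 1$, and $\xi^{\rm T}W\xi\le\|\xi\|^2$ for $\xi\perp\mathbf 1$;*

*(ii) $\mathbf 1^{\rm T}s=0$ and $Ws=s$ for all $s\in\Sigma$;*

*(iii) for every set of $2u$ indices, two distinct elements of $\Sigma$ agree outside that set.*

*Proof.* Let $D=\lceil8\ln m\rceil$. By Hoeffding's inequality, a fixed $v\in\{\pm1\}^D$ has $|v^{\rm T}v'|>D/2$ for at most a fraction $2\exp(-D/8)\le2/m$ of the vectors $v'\in\{\pm1\}^D$. We can therefore choose greedily $m/2$ vectors whose pairwise inner products have modulus at most $D/2$.

Adjoin their negatives to obtain $v_1,\dots,v_m$, divided into two opposite halves. Set
$$G_{ik}=\frac{v_i^{\rm T}v_k}{D},\qquad W=I+\mathbf 1\mathbf 1^{\rm T}-2G,\qquad\Sigma=\Big\{s\in\{\pm1\}^m:\ \sum_is_i=0,\ \sum_is_iv_i=0\Big\}.$$
We have $G\ge0$, $G\mathbf 1=0$, $G_{ii}=1$, and $G_{ik}\le1/2$ for $i\ne k$. This gives the sign conditions on $W$, as well as (i) and (ii). Any balanced sign vector on one half, copied to the opposite vectors, belongs to $\Sigma$.

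Choose $u=O(D\log D)$ with $2^u>(2u+1)^{D+1}$. Among $2u$ indices, $u$ lie in the same half. Two distinct subsets of these have the same cardinality and the same sum of the $v_i$. The difference $r\ne0$ of their indicators has entries in $\{0,\pm1\}$, with $\sum r_i=0$ and $\sum r_iv_i=0$.

Since $m/2$ is even, the nonzero entries of $r$ extend to a balanced sign vector on that half, and hence to some $s\in\Sigma$. Then $s-2r\in\Sigma$, which proves (iii). $\blacksquare$

**Lemma 4.** *There are an ordering $(\theta_1,\theta_2)$ of $\{1,1/2\}$ and numbers $\omega_*,\tau_*>0$ such that $\Gamma(\tau)=\gamma(\theta_1\tau)-\omega_*\gamma(\theta_2\tau)$ satisfies*
$$\Gamma'(0)<0,\qquad\Gamma(\tau_*)=0,\qquad\Gamma'(\tau_*)<0.$$
*If $\gamma(2s)>2\gamma(s)$ for some $s>0$, we can take $\theta_1=1$.*

*Proof.* For $\tau>0$, let $Q(\tau)=\theta_2\gamma(\theta_1\tau)/(\theta_1\gamma(\theta_2\tau))$. If $Q\equiv1$, then $\gamma(\tau)=2^j\gamma(2^{-j}\tau)\to\gamma'(0)\tau$, contrary to A1. Exchanging $\theta_1$ and $\theta_2$ inverts $Q$, so we can arrange that $Q(\tau_0)>1$ for some $\tau_0$. Under the extra hypothesis, $\theta_1=1$ does this.

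The products $\prod_{j=1}^JQ(2^j\tau_0)$ telescope and are at most $\kappa$. Hence $Q$ falls below $Q(\tau_0)$ somewhere to the right of $\tau_0$. Apply the mean value theorem between $\tau_0$ and the first point where $Q$ reaches a level slightly below $Q(\tau_0)$. This yields $\tau_*$ with $Q(\tau_*)>1$ and $Q'(\tau_*)<0$.

With $\omega_*=\theta_1Q(\tau_*)/\theta_2$, we have
$$\Gamma(\tau)=\frac{\theta_1}{\theta_2}\gamma(\theta_2\tau)\big(Q(\tau)-Q(\tau_*)\big),\qquad\Gamma'(0)=\theta_1\gamma'(0)\big(1-Q(\tau_*)\big),$$
and the claims follow. $\blacksquare$

**Theorem 3.** *There is a constant $C_\gamma$ for which the following hypergraphs exist. They have no parallel hyperedges, have $d=0$, and have the stated gap for every $n$ and every $f$ satisfying A2.*

*(a) For every sufficiently large $q$, there are arbitrarily large hypergraphs with uniform weights, at most $q$ heads per hyperedge, $D\varphi_w(0)^{\rm sym}<0$, and a gap of size*
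$$\Big(1-C_\gamma\frac{\log q\,\log\log q}{q}\Big)N.$$

*(b) For every sufficiently large $N\equiv2\pmod4$, there is a hypergraph with at most four nodes per hyperedge and a gap of size $N-C_\gamma\log N\log\log N$. If $\gamma(2s)>2\gamma(s)$ for some $s>0$, three nodes per hyperedge suffice.*

*Proof.* *Step 1: the common part.* Take a root, a nonempty set $H$ of hubs, and $B$ blocks of $m$ agents. Let $\varepsilon>0$ be a small constant depending only on $\gamma$, and let $0<\beta\le\varepsilon/(m+1)$. Using Lemmas 3 and 4, add these hyperedges for each block.

- If $W_{ik}>0$, add a hyperedge of strength $W_{ik}$ with heads $\{i\}\cup H$. Agent $i$ has weight $\beta$, and the hubs share $1-\beta$ equally. The tail is $k$ if $\theta_1=1$. Otherwise the tails are $k$ and $0$, with equal weights.
- For each agent $i$, add a hyperedge of strength $\omega$, chosen below, with tail $0$. The head is $i$ if $\theta_2=1$. Otherwise the heads are $i$ and a fixed hub, with equal weights.
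- For each agent $i$, add an edge $0\to i$ of strength $\varepsilon$. If $\theta_2=1$, merge it with the preceding one.

Consider the points with all hubs at $0$ and $z_i=\tau s_i$ on the agents, where $s\in\Sigma^B$ and $\tau\in\{0,\tau_*\}$. By Lemma 3,

$$
\sum_{k:\,s_k=s_i}W_{ik}=\frac m2+1,\qquad\sum_{k:\,s_k=-s_i}W_{ik}=\frac m2. \tag{8}
$$

The input to agent $i$ is therefore $s_i$ times

$$
\Big(\frac m2+1\Big)\gamma\big((\theta_1-\beta)\tau\big)-\frac m2\gamma\big((\theta_1+\beta)\tau\big)-\omega\gamma(\theta_2\tau)-\varepsilon\gamma(\tau). \tag{9}
$$

Choose $\omega$ so that (9) vanishes at $\tau_*$. Since $(m+1)\beta\le\varepsilon$, we have $\omega=\omega_*+O(\varepsilon)>0$. Here and below, the constants in $O(\varepsilon)$ depend only on $\gamma$. Each hub receives a multiple of $\sum_is_i=0$. Thus all the points considered are zeros of $\varphi_w$.

Let $M$ be the principal submatrix of the Jacobian on one block. Put $\Omega_{ik}=W_{ik}\gamma'((\theta_1-\beta s_is_k)\tau)$. The matrix $\Omega$ is symmetric and, by (8), has a constant row sum $\Lambda$. We have
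$$M=\theta_1\Omega-\big(\beta\Lambda+\omega\theta_2\gamma'(\theta_2\tau)+\varepsilon\gamma'(\tau)\big)I .$$
This differs from $\theta_1\gamma'(\theta_1\tau)W-\omega_*\theta_2\gamma'(\theta_2\tau)I$ by a symmetric matrix with absolute row sums $O(\varepsilon)$. By Lemma 3(i),

$$
\xi^{\rm T}M\xi\le\big(\Gamma'(\tau)+O(\varepsilon)\big)\|\xi\|^2\qquad(\xi\perp\mathbf 1). \tag{10}
$$

Fix $\varepsilon$ so that this coefficient is negative for both values of $\tau$. The vector $\mathbf 1$ is an eigenvector of $M$. It remains to stabilize this direction and the hubs.

*Step 2a: uniform weights.* Take $|H|=q-1$, $\beta=1/q$ and any $B\ge q$. Let $m$ be the largest multiple of $4$ with $m+1\le\varepsilon q$.

For each block, add a uniform hyperedge of strength $R_1$ from the root to the whole block. Add an edge of strength $R_2$ from the root to each hub. The new terms vanish at the points considered.

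The first addition subtracts $R_1\gamma'(0)\mathbf 1\mathbf 1^{\rm T}/m$ from $M$. By (10), the result is negative definite for large $R_1$. There are no Jacobian entries between different blocks. The second addition only subtracts $R_2\gamma'(0)I$ from the hub block. By a Schur complement, $D\varphi_w^{\rm sym}<0$ at all the finitely many points once $R_2$ is large.

*Step 2b: small hyperedges.* Take $|H|=B=1$ and $\beta=\varepsilon/(m+1)$, and add nothing. Let $\rho>0$ be the total strength of the pairwise edge into an agent, multiplied by $\gamma'(\tau)$. Write $M\mathbf 1=(a_1-\rho)\mathbf 1$.

The derivative of an agent's input with respect to the hub is the same for all agents. Call it $-a_2$. Then
$$a_1\le(\theta_1-\beta)\Lambda\le(1-\beta)\Lambda\le a_2,\qquad a_2>0.$$
The hub receives the sum of all the agents' inputs except those from pairwise edges. Hence the Jacobian is
$$\begin{bmatrix}M&-a_2\mathbf 1\\a_1\mathbf 1^{\rm T}&-ma_2\end{bmatrix}.$$
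It leaves $\mathbf 1^\perp\times\{0\}$ invariant and is Hurwitz there by (10). On the complementary invariant plane spanned by $(\mathbf 1,0)$ and $(0,1)$, it acts as
$$\begin{bmatrix}a_1-\rho&-a_2\\ma_1&-ma_2\end{bmatrix}.$$
This matrix has negative trace and determinant $ma_2\rho>0$.

In both cases the hypergraph is rooted, and all the points considered are stable patterns. Applying Lemma 1 to them, with the same pattern in all $n$ components, gives (I) and (L).

*Step 3: indistinguishable trajectories.* Fix $s\in\Sigma^B$. Consider the states in which agent $i$ has state $\xi_+$ if $s_i=1$ and $\xi_-$ if $s_i=-1$, with the root and hubs unrestricted.

By (8), the equation of an agent depends only on its sign, on $\xi_\pm$, and on the root and hubs. Each block has $m/2$ agents of each sign, so the block means and the hub equations do not depend on $s$ either. This subspace is thus invariant for every $f$, and the equations for $\xi_\pm$, the root and the hubs are *the same for all $s\in\Sigma^B$*.

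Start the root and hubs at a point $\xi_0\in\mathcal K$, and set $\xi_\pm(0)=\xi_0\pm\tau_*\mathbf 1$. This gives a trajectory $x^s$ in $\mathcal X$ for every $s$. By Lemma 1, $\|\xi_+(t)-\xi_-(t)\|\ge\tau_*$ for all $t$ when $\sigma$ is large.

If some block has $2u$ unmeasured agents, Lemma 3(iii) provides $s\ne s'$ that agree on all measured agents. Then $x^s$ and $x^{s'}$ coincide on $\mathcal O$ and stay at least $\tau_*$ apart.

If no block has $2u$ unmeasured agents, the number of unmeasured nodes is at most $q+B(2u-1)\le2uN/m$ in case (a), and at most $2u+1$ in case (b). Since $m=\Theta(q)$ in (a) and $m=N-2$ in (b), property (G) holds with the stated sizes. $\blacksquare$

## VII. Lower Bounds under Parametric and Measurement Uncertainties

The exact agreement of the outputs relies on special values of the strengths. Under the bounded-noise model of [1], the lower bounds also hold for all nearby networks.

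**Theorem 4.** *Take a network from Theorem 2 or 3, with gap size $k$, and let $h$ be locally Lipschitz. There are $\iota_0,C_0>0$ such that the following holds for all large $\sigma$ and all $\iota\in[0,\iota_0]$. Suppose that*

- *H1) a locally Lipschitz function of $x$, of norm at most $\iota\sigma$ on $\mathcal X$, is added to each non-root equation;*
- *H2) the outputs carry arbitrary additive noise of norm at most $\bar\nu$, where $\bar\nu\ge C_0\iota$;*
- *H3) $|\mathcal O|<k$.*

*Then every estimator, even one that knows the perturbed model, has $\limsup_{t\to\infty}\|e(t)\|\ge\Delta/4$ for some initial state in $\mathcal X$ and some admissible noise.*

*Proof.* The two trajectories constructed for (G) start at centers of ellipsoids and stay within $O(1/\sigma)$ of them. Run the perturbed network from the same initial states. The root is unchanged.

By (5) and the convexity of $\mathcal B_\zeta$, the deviation $v$ from the unperturbed trajectory obeys
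$$D^+\|v\|_P\le-c\sigma\|v\|_P+O(\iota\sigma)$$
while the perturbed trajectory remains in the ellipsoid. Thus $v=O(\iota)$, and for small $\iota_0$ the trajectory never leaves.

The two perturbed trajectories consequently stay at least $\Delta/2$ apart, while their outputs differ by $O(\iota)$. For large $C_0$, admissible noise makes the outputs equal. The estimator then returns the same estimate for both. $\blacksquare$

Hypothesis H1 covers small relative changes in all strengths and weights. For large $\sigma$, it also covers bounded parameter mismatches at the non-root nodes.

## VIII. Application to Opinion Dynamics

Both protocols used in [1] have the form
$$\gamma(s)=0.2s+c\big(\chi(s+2)-\chi(s-2)\big),\qquad\chi(v)=v\tanh v,$$
with $c=0.3$ for the opinion model and $c=0.05$ for the Lorenz network. They are odd and analytic.

The derivative $\chi'(v)=\tanh v+v\operatorname{sech}^2v$ is odd. It lies in $[0,3/2]$ for $v\ge0$ and is at least $1$ for $v\ge1$. Hence $0.2-c/2\le\gamma'\le0.2+3c$. Moreover,
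$$\gamma'''(0)=4c\operatorname{sech}^2(2)\,\big(6\tanh^22-3\tanh2-2\big)>0,$$
since the last factor is about $0.68$. Thus A1 holds, and $\gamma(2s)>2\gamma(s)$ for small $s>0$.

The opinion dynamics $f(x)=-\mu_1x+\mu_2\tanh x$, with $\mu_1,\mu_2>0$, are globally Lipschitz and leave every large symmetric interval forward invariant. All four theorems apply.

Under strong pairwise influence, polling a leader who reaches everyone reveals all opinions asymptotically. With groups of three, it can be necessary to poll all but $O(\log N\log\log N)$ individuals. With larger groups, any three of $N-2$ individuals can dissent permanently while everyone else remains exactly at consensus. This is so even when $\mu_2<\mu_1$, where every isolated individual converges to the neutral opinion.

The Lorenz system is smooth and has a compact trapping region containing its equilibria, so Theorems 2–4 apply to it as well.

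## IX. Conclusions

The local guarantees of [1] cannot in general be made global by changing the gains, replacing the observer, strengthening the coupling, or adding a few sensors. Under A1, for $C^2$ globally Lipschitz dynamics with an equilibrium, and with parallel hyperedges allowed, the worst-case number of full-state sensors for a strongly coupled pinned network lies between $N-4$ and $N-1$. With uniform weights and at most $q$ heads, the worst-case fraction of nodes that can be left unmeasured lies between $\Omega(1/q)$ and $O(\log q\log\log q/q)$.

These are worst-case statements, and they do not contradict the simulations of [1] on random hierarchical hypergraphs. We have not determined the exact additive constant, or whether the logarithmic factors are needed for pinned networks. It also remains open whether hyperedges of bounded size can force $N-O(1)$ sensors.
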